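\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\xd}{\mathbf{x}_{\mathrm d}}
\newcommand{\ds}{\delta_{\mathrm s}}
\newcommand{\dc}{\delta_{\mathrm c}}
\newcommand{\KL}{\mathrm{KL}}

\title{Two Shots Suffice: Bidirectional Synthesis of Adversarial Examples
for Every Lipschitz Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Attacks that dictate the entire output of a network succeed routinely in experiments. Yet the corresponding Bidirectional One-Shot Synthesis (BOSS) problem is hard in the worst case, and the known guarantees for arbitrary models take time exponential in the number of outputs. We show that one additional datum removes this cost. Let a reference and a guide be independent standard Gaussian vectors in $\R^N$, and let $f:\R^N\to\R^M$ be any $1$-Lipschitz map. We give a gradient method that reproduces the output of the guide to within $\dc$, moves the reference by $O(M/\dc)$, and uses $\mathrm{poly}(M,1/\dc,\log N)$ gradient evaluations. No convexity, smoothness or randomness of the weights is assumed. We prove that this trade-off is optimal up to a factor $O(\log N)$ among all attacks with polynomially many queries, although much closer solutions exist. Without the guide, exponentially many queries can be necessary. A label-only version of the method finds second preimages for every noise-tolerant hash, with a perturbation of optimal order.
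\end{abstract}

\section{Introduction}

An adversarial example is usually asked only to change a label. Alkhouri, Velasquez and Atia \cite{boss} ask for more. In their BOSS problem, the synthesized input must stay close to a reference $\xd$ while the whole output of a given classifier approaches a desired vector. They give a reduction from CLIQUE to this problem, and then solve it in experiments by back-propagation on a penalized loss. Others have observed the same ease when the desired output is that of a second image, called the \emph{guide}. This is the case for internal representations \cite{sabour}, confidence scores \cite{lst} and perceptual hashes \cite{neuralhash}. We ask whether these successes depend on special features of the networks that were tested, or whether every network can be attacked efficiently in this way.

Existing theory does not answer this question. The analyses of gradient attacks in \cite{bbc,mw} concern random weights and the sign of a single output. Concentration of measure applies to every classifier \cite{gilmer,fawzi}, but gives only existence. The closest work is its algorithmic form, developed by Mahloujifar and Mahmoody \cite{mm}, Etesami et al.\ \cite{emm} and Beigi et al.\ \cite{beigi}. Given membership queries to a set of Gaussian measure $\pi$, the algorithm of \cite{beigi} moves a Gaussian point into the set by a distance $O(\sqrt{\log(1/\pi)})$, in time $\mathrm{poly}(N/\pi)$. When $M$ outputs are prescribed, $\pi$ can be $e^{-\Omega(M)}$, and this time is exponential. There is also evidence that finding collisions can be hard, even for a linear embedding on a grid \cite{brvv}.

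We work in the Gaussian model of \cite{beigi} and obtain four results. First, we prove two query lower bounds. For some $1$-Lipschitz models, accuracy $\dc$ forces every polynomial attack to use a perturbation of order $\min\{\sqrt N,M/\dc\}$, up to a logarithm. An attack that sees only the desired output can need exponentially many queries (Theorem~\ref{thm:lower}). Second, and this is the main result, a gradient method that sees the guide matches the first bound for \emph{every} Lipschitz model (Theorem~\ref{thm:main}). At relative accuracy $\dc=\epsilon\sqrt M$ its perturbation is $O(\sqrt M/\epsilon)$, while the input has norm about $\sqrt N$. Third, we attack every classifier or hash that tolerates random noise, in polynomial time and with label queries only, however small its classes are (Theorem~\ref{thm:label}). Fourth, for product distributions and Hamming distance we give an attack that needs no knowledge of the data distribution (Theorem~\ref{thm:ham}).

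The method starts at the guide and follows a diffusion that keeps the output nearly fixed. The noise driving the diffusion is read off a random path that ends at the reference. The diffusion is in equilibrium from the start, so it never has to mix, and this is why the landscape of the network does not matter. Several ingredients are known. A planted signal is a sample from its own posterior \cite{zk}. Running a chain backward and reusing its noise is the device of Fill's sampler \cite{fill}. Transport distance is bounded by Fisher information \cite{ov}, and bounds of this kind follow from driving two diffusions with the same noise \cite{hz}. We control discretization as in \cite{dalalyan}. Walking from a target image toward the reference is the idea behind the heuristics in \cite{boundary,lst}. To our knowledge, the combination and the resulting guarantees are new.

\section{Problem Formulation \& Characterization}

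We write $\gamma$ for the standard Gaussian measure, $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. Logarithms are natural, and algorithms use real arithmetic. A \emph{model} is a $\Lambda$-Lipschitz map $f:\R^N\to\R^M$, such as the logits or a hidden layer of a ReLU network. Its Jacobian is $J$, set to zero where it does not exist. We are given $\Lambda$ and a number $\En$ with
\[
\E_\gamma\|J\|_F^2\le\En\le M\Lambda^2 .
\]
The choice $\En=M\Lambda^2$ is always valid. A \emph{query} at $\x$ returns $f(\x)$ and $J(\x)$.

\begin{definition}[Guided BOSS Problem]
Let $\xd$ and $\y$ be independent samples from $\gamma$. Given $\xd$, $\y$ and query access to $f$, find $\x$ such that
\[
\|\x-\xd\|\le\ds\qquad\text{and}\qquad\|f(\x)-f(\y)\|\le\dc .
\]
\end{definition}

\begin{definition}[Unguided BOSS Problem]
The task is the same, but the algorithm receives only $f(\y)$ in place of $\y$.
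\end{definition}

The unguided problem is the Euclidean form of the problem in \cite{boss}, with a desired output that occurs on clean data. The model is fixed, and probabilities refer to $\xd$, $\y$ and the coins of the algorithm. We first record how close the best solution is.

\begin{proposition}\label{prop:exist}
If $f$ is $1$-Lipschitz, then with probability at least $7/8$ a solution exists for $\ds=4\sqrt{M\log(1+64M/\dc^2)}$.
\end{proposition}

\begin{proof}
Let $\cc=f(\y)+s\zeta$, with $\zeta$ standard Gaussian and $s=\dc/(8\sqrt M)$. Each coordinate of $f(\y)$ has variance at most $1$ by the Gaussian Poincar\'e inequality. So the law $\nu_{\cc}$ of $\y$ given $\cc$ satisfies $\E\,\KL(\nu_{\cc}\|\gamma)\le\frac M2\log(1+s^{-2})$, the capacity of the Gaussian channel. Talagrand's inequality \cite{talagrand} gives a coupling of $\xd\sim\gamma$ and $\x\sim\nu_{\cc}$ with mean squared distance at most $2\KL(\nu_{\cc}\|\gamma)$. Since $(\x,\cc)$ has the law of $(\y,\cc)$, we also have $\E\|f(\x)-f(\y)\|^2\le4Ms^2$. Apply Markov's inequality twice.
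\end{proof}

Efficient algorithms cannot achieve this logarithmic dependence on $\dc$.

\begin{theorem}\label{thm:lower}
Let $Q\ge1$ and $m=64+\lceil8\log(Q+1)\rceil$. Suppose that $m\le M\le N$, and put $k=\lfloor M/m\rfloor$ and $c_0=1/16000$. In each of the following cases, for every randomized algorithm with at most $Q$ queries there is a $1$-Lipschitz model on which it succeeds with probability at most $1/8$.
\begin{enumerate}
\item[(i)] The problem is guided, $0<\dc\le c_0\sqrt k$ and $\ds\le c_0\min\{\sqrt N,k/\dc\}$.
\item[(ii)] The problem is unguided, $\dc\le c_0\sqrt{k/m}$ and $\ds$ is arbitrary.
\end{enumerate}
\end{theorem}

By (ii), relative accuracy $\dc=\epsilon\sqrt M$ costs $\exp(\Omega(\min\{M,1/\epsilon\}))$ queries without a guide. Unlimited fresh samples of the data do not change this, since the algorithm can generate them itself. The proof uses the ball-carving partition of \cite{ccggp}.

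\begin{lemma}\label{lem:carve}
There is a random, locally finite partition of $\R^n$ into cells, each contained in a ball of radius $\sqrt n/4$, with the following properties. If $C(u)$ is the cell of $u$ and $\mathcal B(u,w)$ is the ball of radius $w$ about $u$, then
\[
\PP\big(\mathcal B(u,w)\not\subseteq C(u)\big)\le8w\sqrt n,\qquad
\PP\big(C(u)\ne C(u')\big)\le8\|u-u'\| .
\]
\end{lemma}

\begin{proof}
Let $R=\sqrt n/4$. Centers arrive according to a Poisson process on $\R^n\times(0,\infty)$, and each point joins the earliest center within distance $R$. Almost surely every bounded set is covered in finite time, which gives local finiteness. For the first bound we may assume $w<R/2$. The earliest center in $\mathcal B(u,R+w)$ captures all of $\mathcal B(u,w)$ if it lies in $\mathcal B(u,R-w)$. This has probability $(\frac{R-w}{R+w})^n\ge1-2nw/R$. Next, $u$ and $u'$ are separated only if the earliest center in $\mathcal B(u,R)\cup\mathcal B(u',R)$ lies in the symmetric difference. That set has volume at most $2\|u-u'\|\omega_{n-1}R^{n-1}$, where $\omega_n$ is the volume of the unit ball. Finally, $\omega_{n-1}/\omega_n\le\sqrt n$.
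\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use the bounds $\PP(\chi_n^2\le n/2)\le e^{-n/16}$ and $\PP(\chi^2_n\le n/16)\le e^{-n/8}$ \cite{lm}. We also use that a uniform unit vector in $\R^m$ has inner product at least $1/2$ with a fixed unit vector with probability at most $e^{-m/8}$ \cite{ball}. It suffices to bound the success probability on a random model.

\emph{The model.} Fix an integer $n$ with $64\le n\le N/k$, and let $w=1/(400\sqrt n)$. Give each cell $C$ of Lemma~\ref{lem:carve} an independent uniform unit vector $v_C\in\R^m$, and set
\[
F(u)=r(u)\,v_{C(u)},\qquad r(u)=\min\{w,\operatorname{dist}(u,\R^n\setminus C(u))\}.
\]
The map $F$ is $1$-Lipschitz within each cell. For $u,u'$ in different cells, disjointness gives $r(u)+r(u')\le\|u-u'\|$. So $F$ is $1$-Lipschitz everywhere. Let $f$ apply independent copies of $F$ to $k$ disjoint blocks $\x^1,\dots,\x^k$ of $n$ coordinates, and pad the output with zeros. Then $f$ is $1$-Lipschitz.

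We reveal the partitions to the algorithm. We answer a query by revealing, in each block, the vector of the cell that contains it. This determines $f$ and $J$ at the query. (Almost surely no two of the vectors are opposite. Hence on a cell boundary $F$ has derivative zero or no derivative, and the partition alone decides which.) We count the output $\x$ as a final query.

\emph{(i)} Call block $i$ \emph{hard} if the following three conditions hold.
\begin{enumerate}
\item[(a)] $r(\y^i)=w$.
\item[(b)] $\|\xd^i-\y^i\|\ge\sqrt n$.
\item[(c)] Every queried cell $C\ne C(\y^i)$ of this block has $\langle v_C,v_{C(\y^i)}\rangle<1/2$.
\end{enumerate}
Condition (a) fails with probability at most $1/50$, and (b) with probability at most $e^{-4}$. The vector of a newly queried cell other than $C(\y^i)$ is uniform given the past and $v_{C(\y^i)}$. So (c) fails with probability at most $(Q+1)e^{-m/8}$. Each of these numbers is below $1/48$. By Markov's inequality, at least $k/2$ blocks are hard with probability at least $7/8$.

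Consider a hard block. If $\x^i\in C(\y^i)$, then $\|\x^i-\xd^i\|\ge\sqrt n/2$ by (b). Otherwise, (a) and (c) show that the squared output error in this block is at least $w^2-wr(\x^i)+r(\x^i)^2\ge w^2/4$. One of the two alternatives occurs in at least $k/4$ blocks. Therefore
\begin{equation}\label{eq:dich}
\|\x-\xd\|\ge\frac{\sqrt{kn}}4\qquad\text{or}\qquad\|f(\x)-f(\y)\|\ge\frac{\sqrt{k/n}}{1600}.
\end{equation}
Take $n=\lfloor\min\{N/k,\;k/(2000\dc)^2\}\rfloor$, which is at least $64$ under the hypotheses. The two bounds in \eqref{eq:dich} then exceed $\ds$ and $\dc$, respectively.

\emph{(ii)} Take $n=m$, and replace (b) by the condition that $C(\y^i)$ is never queried. Write $v^*=v_{C(\y^i)}$. Consider a second run in which block $i$ of the desired output is $wv^*$, while the oracle uses a fresh uniform vector on $C(\y^i)$. Given the partitions, the queries of this run are independent of $\y^i$. A ball has the largest Gaussian measure when it is centered, so each cell has measure at most $e^{-m/8}$. Thus the second run queries $C(\y^i)$ with probability at most $(Q+1)e^{-m/8}<1/48$. When (a) holds, the two runs agree up to the first such query. Hence, again, at least $k/2$ blocks are hard with probability at least $7/8$. Each hard block now has squared output error at least $w^2/4$, and the total error exceeds $\dc$.
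\end{proof}

These hard models need not be small networks. The guide is also necessary for small networks with known weights, if one-way functions exist. Let $\Phi:\{\pm1\}^n\to\{0,1\}^{M-1}$ be one-way, let $w=1/(100n)$, and put
\[
r(u)=\min\{w,(\min_{i\le n}|u_i|-w)_+\},\qquad f(u)=r(u)\,\big(1,\Phi(\operatorname{sign}u_1,\dots,\operatorname{sign}u_n)\big).
\]
This is a $\sqrt M$-Lipschitz ReLU network of polynomial size. Indeed, replace the signs by ramps that are exact for $|u_i|\ge w$, simulate the circuit with values in $[0,1]$, and take the minimum of each output with $r(u)$. With probability at least $0.98$ we have $r(\y)=w$. In that case the signs of any $\x$ with $\|f(\x)-f(\y)\|<w/2$ invert $\Phi$.

\section{Guided Approach}

As in \cite{boss}, we descend on a weighted sum of an input loss and an output loss. For a perturbation $d$ of a reference $u$, this sum is
\begin{equation}\label{eq:loss}
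\tfrac12\|d\|^2+\frac1{2s^2}\|f(u+d)-\cc\|^2 .
\end{equation}
We make two changes. The target $\cc$ is a noisy copy of $f(\y)$, and the reference moves during the descent, along a random path $u_0,\dots,u_K$ that ends at $\xd$.

Fix a failure probability $\eta\in(0,1)$, and define
\[
s=\frac{\dc}6\sqrt{\frac\eta M},\quad I=\frac{\En}{s^2},\quad a=1+\frac{\Lambda^2}{s^2},\quad T=\lceil\log2N\rceil,\quad\kappa=\frac{\eta^2}{32TI},
\]
\[
\tau=\frac\kappa a,\quad B=\Big\lceil\frac1\kappa\Big\rceil,\quad K=\Big\lceil\frac T{\kappa\tau}\Big\rceil,\quad h=\frac TK,\quad\rho=e^{-h}.
\]
Since $J$ may be discontinuous, we average it over $B$ nearby points. With independent $\psi_{j,i}\sim\gamma$, let
\begin{equation}\label{eq:bhat}
\hat J_j(z)=\frac{e^{-\tau}}B\sum_{i=1}^BJ\big(e^{-\tau}z+\sqrt{1-e^{-2\tau}}\,\psi_{j,i}\big),\qquad
\hat b_j(z)=\frac{\hat J_j(z)^\top(\cc-f(z))}{s^2}.
\end{equation}
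Computing $\hat b_j(z)$ takes one evaluation of $f$ and $B$ back-propagations. Line 5 of Algorithm~\ref{alg} is a stochastic gradient step of size $1-\rho$ on \eqref{eq:loss}.

\begin{algorithm}[ht]
\caption{Guided BOSS Algorithm}\label{alg}
\textbf{Input}: $f$, $\xd$, $\y$, $\dc$, $\eta$\\
\textbf{Output}: $\x$\\[1mm]
1: \textbf{draw} $\cc\sim\mathcal N(f(\y),s^2\mathrm{Id})$ and \textbf{set} $u_K=\xd$\\
2: \textbf{for} $j=K-1,\dots,0$ \textbf{draw} $u_j\sim\mathcal N(\rho u_{j+1},(1-\rho^2)\mathrm{Id})$\\
3: \textbf{set} $d_0=\y-u_0$\\
4: \textbf{for} $j=0,\dots,K-1$\\
5: \hspace{4mm} $d_{j+1}=\rho\,d_j+(1-\rho)\,\hat b_j(u_j+d_j)$\\
6: \textbf{return} $\x=\xd+d_K$
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $f:\R^N\to\R^M$ be any $\Lambda$-Lipschitz map, and let $0<\dc\le\sqrt{M\En}$. With probability at least $1-\eta$, Algorithm~\ref{alg} returns $\x$ with
\[
\|f(\x)-f(\y)\|\le\dc\qquad\text{and}\qquad
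\|\x-\xd\|\le\frac{30\sqrt{M\En}}{\eta\,\dc}\le\frac{30\,M\Lambda}{\eta\,\dc}.
\]
It makes $O(aI^3T^4/\eta^6)=\mathrm{poly}(M,\Lambda/\dc,1/\eta,\log N)$ queries. Moreover, the law of $\x$ is within total variation distance $\eta/4$ of $\gamma$.
\end{theorem}

The first bound on the perturbation involves only the average size of the gradients. The worst-case constant $\Lambda$ is needed only for the running time. By the last statement, no detector that sees only $\x$ can distinguish it from clean data with advantage above $\eta/4$.

\begin{proof}
Note that $I\ge36$ and $\tau\le\kappa\le1/(32I)$. The number of queries is $1+K(B+1)=O(aT/\kappa^3)$, as claimed.

\emph{Step 1: the algorithm as a diffusion.} Since $\xd\sim\gamma$, the path $(u_j)$ is a stationary Gaussian autoregression, independent of $(\y,\cc,\psi)$. Such a path is reversible. Hence
\[
\xi_j=\frac{u_{j+1}-\rho u_j}{\sqrt{1-\rho^2}},\qquad0\le j<K,
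\]
are independent standard Gaussian vectors, independent of $(\y,\cc,\psi)$. The points $z_j=u_j+d_j$ satisfy $z_0=\y$, $z_K=\x$ and
\[
z_{j+1}=\rho z_j+(1-\rho)\hat b_j(z_j)+\sqrt{1-\rho^2}\,\xi_j .
\]
Jointly with $(\cc,\psi)$, they therefore have the law of the values $Z_{jh}$ of the process
\begin{equation}\label{eq:alg}
dZ_t=\big(-Z_t+\hat b_j(Z_{jh})\big)\,dt+\sqrt2\,dW_t,\qquad jh\le t<(j+1)h,\qquad Z_0=\y .
\end{equation}
Let $\hat P$ be the law of $(\cc,\psi,(Z_t)_{t\le T})$. Unrolling line 5 gives
\begin{equation}\label{eq:unroll}
\x-\xd=e^{-T}(\y-u_0)+S,\qquad S=(1-\rho)\sum_{j<K}\rho^{K-1-j}\,\hat b_j(z_j).
\end{equation}
The weights in $S$ sum to at most $1$. Both $S$ and $f(z_K)-f(z_0)$ are functions of $(\cc,\psi,z_0,\dots,z_K)$ alone. We may thus bound them under any law close to $\hat P$.

\emph{Step 2: a stationary process.} Define the smoothed model
\[
g(z)=\E_{\psi\sim\gamma}\,f\big(e^{-\tau}z+\sqrt{1-e^{-2\tau}}\,\psi\big).
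\]
It is smooth and $\Lambda$-Lipschitz, its second derivatives are bounded, and $\E\hat J_j(z)=Dg(z)$. Let $\alpha_r$ be the squared $L^2(\gamma)$ norm of the Hermite component of $f$ of degree $r$. Then $\sum_rr\alpha_r=\E_\gamma\|J\|_F^2\le\En$, and smoothing multiplies that component by $e^{-r\tau}$. Consequently,
\begin{equation}\label{eq:hermite}
\begin{gathered}
\E_\gamma\|f-g\|^2=\sum_r(1-e^{-r\tau})^2\alpha_r\le\tau\En,\qquad\E_\gamma\|Dg\|_F^2\le\En,\\
\sum_{i=1}^M\E_\gamma\|D^2g_i\|_F^2=\sum_rr(r-1)e^{-2r\tau}\alpha_r\le\En/\tau .
\end{gathered}
\end{equation}
Define a second law $P$ of $(\cc,\psi,Z)$ as follows. Draw $Z_0\sim\gamma$ and $\cc\sim\mathcal N(g(Z_0),s^2\mathrm{Id})$, draw $\psi$ independently, and run
\begin{equation}\label{eq:ideal}
dZ_t=\big(-Z_t+b(Z_t)\big)\,dt+\sqrt2\,dW_t,\qquad b(z)=\frac{Dg(z)^\top(\cc-g(z))}{s^2}.
\end{equation}
By Bayes' rule, the law of $Z_0$ given $\cc$ is
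\[
\nu_{\cc}(dz)\propto\exp\Big(-\frac{\|z\|^2}2-\frac{\|\cc-g(z)\|^2}{2s^2}\Big)dz .
\]
Equation \eqref{eq:ideal} is the Langevin diffusion of $\nu_{\cc}$. Its drift is smooth and grows at most linearly, so it is well defined and reversible with respect to $\nu_{\cc}$. Hence $(Z_t,\cc)$ has the law of $(Z_0,\cc)$. In other words, under $P$ and for every fixed $t$,
\begin{equation}\label{eq:stat}
Z_t\ \text{ and }\ \zeta_t=\frac{\cc-g(Z_t)}s\ \text{ are independent standard Gaussian vectors.}
\end{equation}

\emph{Step 3: estimates under $P$.} Since $b(Z_t)=Dg(Z_t)^\top\zeta_t/s$, equations \eqref{eq:hermite} and \eqref{eq:stat} give
\begin{equation}\label{eq:e1}
\E\|b(Z_t)\|^2\le I .
\end{equation}
At the point $Z_{jh}$ we have
\[
\hat b_j-b=\frac{(\hat J_j-Dg)^\top\zeta_{jh}}s+\frac{\hat J_j^\top(g-f)}{s^2}.
\]
The two terms are orthogonal in $L^2$ by \eqref{eq:stat}. The matrix $\hat J_j$ has operator norm at most $\Lambda$. It is an average of $B$ conditionally independent unbiased estimates of $Dg$, each evaluated at a point with law $\gamma$, so $\E\|\hat J_j-Dg\|_F^2\le\En/B$. Thus
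\begin{equation}\label{eq:e2}
\E\|\hat b_j(Z_{jh})-b(Z_{jh})\|^2\le I/B+a\tau I\le2\kappa I .
\end{equation}
Next, at the point $Z_t$,
\[
Db=\frac1s\sum_{i=1}^M(\zeta_t)_iD^2g_i-\frac{Dg^\top Dg}{s^2},\qquad\text{so}\qquad\E\|Db(Z_t)\|_F^2\le I/\tau+aI .
\]
Let $L$ be the generator of \eqref{eq:ideal} for a fixed $\cc$, and let $\varphi$ be a coordinate of $b$. Both $\varphi$ and $\nabla\varphi$ grow at most linearly. Reversibility and the spectral theorem give
\[
\E\big[(\varphi(Z_t)-\varphi(Z_0))^2\,\big|\,\cc\big]=2\langle\varphi,(1-e^{tL})\varphi\rangle_{\nu_{\cc}}\le2t\int\|\nabla\varphi\|^2d\nu_{\cc}.
\]
Sum over the coordinates and average over $\cc$. For $jh\le t\le(j+1)h$ we obtain
\begin{equation}\label{eq:e3}
\E\|b(Z_t)-b(Z_{jh})\|^2\le2hI(1/\tau+a)\le4\kappa I .
\end{equation}

\emph{Step 4: the two laws are close.} We use Girsanov's theorem in the following form \cite[Sections 3.5 and 5.3]{ks}. Suppose that two processes have the same starting point and noise $\sqrt2\,dW_t$, and that their non-anticipating drifts $\beta_t,\hat\beta_t$ are bounded by a constant times $1+\sup_{t'\le t}\|Z_{t'}\|$. Then the relative entropy of the first path law with respect to the second is $\frac14\E\int_0^T\|\beta_t-\hat\beta_t\|^2dt$, with the expectation under the first law.

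Given $(Z_0,\cc,\psi)$, this applies to \eqref{eq:ideal} and \eqref{eq:alg}. The two laws of $(Z_0,\cc,\psi)$ differ only in the conditional mean of $\cc$. By the chain rule, \eqref{eq:hermite}, \eqref{eq:e2} and \eqref{eq:e3},
\[
\KL(P\|\hat P)\le\frac{\E_\gamma\|f-g\|^2}{2s^2}+\frac T4\,(2\cdot4\kappa I+2\cdot2\kappa I)\le4T\kappa I=\frac{\eta^2}8 .
\]
By Pinsker's inequality, $P$ and $\hat P$ are within total variation distance $\eta/4$. Since $Z_T\sim\gamma$ under $P$, the last statement of the theorem follows.

\emph{Step 5: the two constraints.} Under $P$,
\[
f(Z_T)-f(Z_0)=(f-g)(Z_T)-s\zeta_T+s\zeta_0-(f-g)(Z_0).
\]
This vector has $L^2$ norm at most $2\sqrt{\tau\En}+2s\sqrt M\le3s\sqrt M=\dc\sqrt\eta/2$. Its length therefore exceeds $\dc$ with probability at most $\eta/4$. By \eqref{eq:e1}, \eqref{eq:e2} and Minkowski's inequality, $S$ has $L^2$ norm at most $2\sqrt I$ under $P$. So $\|S\|>4\sqrt{I/\eta}$ with probability at most $\eta/4$. Passing to $\hat P$ adds at most $\eta/4$ to the probability of the union of these events.

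Finally, $e^{-T}(\y-u_0)$ has $L^2$ norm $e^{-T}\sqrt{2N}\le1$. Its length exceeds $2/\sqrt\eta$ with probability at most $\eta/4$. By \eqref{eq:unroll}, with probability at least $1-\eta$ the output constraint holds and
\[
\|\x-\xd\|\le4\sqrt{I/\eta}+2/\sqrt\eta\le5\sqrt{I/\eta}=\frac{30\sqrt{M\En}}{\eta\,\dc}.\qedhere
\]
\end{proof}

Returning the guide itself gives a perturbation of order $\sqrt N$. When $M/\dc\le\sqrt N$, Algorithm~\ref{alg} makes $N^{O(1)}$ queries. Together with Theorem~\ref{thm:lower}(i), this determines the trade-off between the two constraints.

\begin{corollary}\label{cor:tight}
For every sufficiently large constant $A$ there is a constant $C$ with the following property. Suppose that $C\log N\le M\le N$ and $0<\dc\le\sqrt{M/(C\log N)}$. Consider the least $\ds$ for which an algorithm with $N^A$ queries solves guided BOSS with probability $1/2$ on every $1$-Lipschitz model. It equals $\min\{\sqrt N,M/\dc\}$ up to a factor $C\log N$.
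\end{corollary}

For example, take $\dc=1$ and $M\le\sqrt N$. Solutions exist at distance $O(\sqrt{M\log M})$ by Proposition~\ref{prop:exist}. The distance that an efficient attack can guarantee is $M$, up to a logarithm.

\section{Results for Specific Attacks}

\textbf{Output distributions.} In \cite{boss}, probability vectors are compared by their Jensen--Shannon divergence $\mathrm{JS}$.

\begin{corollary}
Let $p$ be a softmax classifier with $M$ classes, each of whose logits is $\Lambda_0$-Lipschitz, and let $0<\delta\le M\Lambda_0^2/4$. With probability at least $1-\eta$ and with $\mathrm{poly}(M,\Lambda_0^2/\delta,1/\eta,\log N)$ queries, one can find $\x$ such that
\[
\mathrm{JS}(p(\x),p(\y))\le\delta\qquad\text{and}\qquad\|\x-\xd\|\le15\Lambda_0\sqrt{M/\delta}\,/\eta .
\]
\end{corollary}

\begin{proof}
Let $f=(\sqrt{p_i})_{i\le M}$, and let $\ell_i$ be the logits. Then
$\|J\|_F^2=\frac14\sum_ip_i\|\nabla\ell_i-\sum_{i'}p_{i'}\nabla\ell_{i'}\|^2\le\Lambda_0^2/4$ almost everywhere. Bounding relative entropy by $\chi^2$-divergence gives
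\[
\mathrm{JS}(p,q)\le\sum_i\frac{(p_i-q_i)^2}{2(p_i+q_i)}\le\|\sqrt p-\sqrt q\|^2 .
\]
Apply Theorem~\ref{thm:main} with $\Lambda=\Lambda_0/2$, $\En=\Lambda_0^2/4$ and $\dc=\sqrt\delta$.
\end{proof}

\textbf{Generated data.} Suppose, as in \cite{fawzi}, that the data are $G(u)$ with $u\sim\gamma$ and $G$ a known $\Lambda_G$-Lipschitz generator. Suppose also that the latent codes of the reference and the guide are available. Applying Theorem~\ref{thm:main} to $f\circ G$ gives a perturbation of norm at most $30M\Lambda\Lambda_G^2/(\eta\dc)$, and the synthesized example lies in the range of $G$.

\medskip
\textbf{Label-only attacks.} Let $H$ be a measurable map from $\R^N$ to a countable set, such as a classifier or a perceptual hash. For $\sigma,\epsilon\in(0,1)$, call $H$ \emph{$(\sigma,\epsilon)$-tolerant} if
\[
\PP\big(H(\sqrt{1-\sigma^2}\,Z+\sigma\xi)\ne H(Z)\big)\le\epsilon\qquad\text{for independent }Z,\xi\sim\gamma .
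\]

\begin{theorem}\label{thm:label}
For $\eta\in(0,1)$, there is an algorithm that runs in time $\mathrm{poly}(N,1/\sigma,1/\epsilon,1/\eta)$, uses only values of $H$, and has the following property. For every $(\sigma,\epsilon)$-tolerant $H$ and independent $\xd,\y\sim\gamma$, with probability at least $1-6\epsilon-\eta$ it returns $\x$ with
\[
H(\x)=H(\y)\qquad\text{and}\qquad\|\x-\xd\|\le\frac{66\,\epsilon}{\eta\,\sigma}.
\]
\end{theorem}

The perturbation depends neither on $N$ nor on the number of labels. The proof applies the idea of Algorithm~\ref{alg} to a Crank--Nicolson Metropolis walk \cite{pcn} in a class of the smoothed classifier \cite{cohen}.

\begin{proof}
\emph{Step 1: cells with small boundary.} Put $r=\sqrt{1-\sigma^2}$. For each label $l$, let $q_l(z)=\PP_\xi(H(rz+\sigma\xi)=l)$, and let $q=\max_lq_l$. Each $q_l$ is smooth, and $\nabla q_l(z)=\frac r\sigma\E[\xi\,\mathbf 1\{H(rz+\sigma\xi)=l\}]$ has norm at most $1/\sigma$. Tolerance gives $\E_\gamma(1-q)\le\epsilon$, so $\gamma(q\le3/4)\le4\epsilon$.

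Draw $\alpha$ uniformly from $[1/2,3/4]$. The cells $S_l=\{q_l>\alpha\}$ are disjoint, and we call their union $S$. The ramps $\varphi_{l,n}=\min\{1,n(q_l-\alpha)_+\}$ converge pointwise to $\mathbf 1_{S_l}$. Let $\Gamma_l=\liminf_n\E_\gamma\|\nabla\varphi_{l,n}\|$. Almost everywhere, $\|\nabla\varphi_{l,n}\|\le(n/\sigma)\mathbf 1\{\alpha<q_l<\alpha+1/n\}$. By Fatou's lemma and Fubini's theorem,
\[
\E_\alpha\sum_l\Gamma_l\le\frac4\sigma\sum_l\gamma(1/2<q_l\le3/4)\le\frac{16\epsilon}\sigma .
\]
Fix a small $\theta>0$, and now let $\rho=\sqrt{1-\theta^2}$. Put $V_l(z)=\E_\xi[\xi\,\mathbf 1_{S_l}(\rho z+\theta\xi)]$. Gaussian integration by parts gives $\E_\xi[\xi\,\varphi_{l,n}(\rho z+\theta\xi)]=\theta\,\E_\xi\nabla\varphi_{l,n}(\rho z+\theta\xi)$. Fatou's lemma then gives $\E_\gamma\|V_l\|\le\theta\Gamma_l$, and so
\begin{equation}\label{eq:per}
\E_\alpha\sum_l\E_\gamma\|V_l\|\le16\theta\epsilon/\sigma .
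\end{equation}

\emph{Step 2: the walk.} Draw $u_K\sim\mathcal N(r\xd,\sigma^2\mathrm{Id})$ and $z_0\sim\mathcal N(r\y,\sigma^2\mathrm{Id})$, with $K$ chosen below. Generate $u_{K-1},\dots,u_0$ as in line 2 of Algorithm~\ref{alg}, and put $\xi_j=(u_{j+1}-\rho u_j)/\theta$. By reversibility we can write $\xd=ru_K+\sigma\xi'$ and $\y=rz_0+\sigma\xi''$. Here $z_0,\xi',\xi'',\xi_0,\dots,\xi_{K-1}$ are independent standard Gaussian vectors, independent of $\alpha$.

At step $j$, propose $\rho z_j+\theta\xi_j$. If $z_0\in S_l$, reject the proposal when it lies outside $S_l$. If $z_0\notin S$, never reject. Let $R_j$ indicate a rejection, in which case $z_{j+1}=z_j$. Otherwise $z_{j+1}$ is the proposal. Return
\[
\x=\xd+r(z_K-u_K)=rz_K+\sigma\xi' .
\]
The proposal is reversible for $\gamma$, so the walk preserves the restriction of $\gamma$ to each cell. Thus, given $\alpha$ and on the event $z_0\in S$, each $z_j$ has the sub-probability law $\gamma|_S$.

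We have $z_0\notin S$ with probability at most $4\epsilon$. The event that $z_0\in S_l$ and $H(\y)\ne l$ for some $l$ has probability $\E[\mathbf 1_S(1-q)]\le\epsilon$. The same bound holds with $\x$ in place of $\y$. Hence $H(\x)=H(\y)$ with probability at least $1-6\epsilon$.

\emph{Step 3: the distance.} The differences $d_j=z_j-u_j$ satisfy
\[
d_{j+1}=\rho d_j+(1-\rho)R_jz_j-\theta m_j-\theta(R_j\xi_j-m_j),
\]
where $m_j=\E[R_j\xi_j\mid\alpha,z_0,\xi_0,\dots,\xi_{j-1}]$. We have $m_j=-V_l(z_j)$ if $z_0\in S_l$, and $m_j=0$ if $z_0\notin S$. So \eqref{eq:per} gives $\E\|m_j\|\le16\theta\epsilon/\sigma$.

Let $Z\sim\gamma$ and $Z'=\rho Z+\theta\xi$ be independent of $\alpha$. Then $\E R_j$ is the probability that $q_l(Z')\le\alpha<q_l(Z)$ for some $l$. At most one label has $q_l(Z)>1/2$. Averaging over $\alpha$ first gives
\[
\E R_j\le4\,\E\|Z-Z'\|/\sigma\le6\theta\sqrt N/\sigma=:\beta .
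\]
By Cauchy--Schwarz, $\E R_j\|z_j\|\le\sqrt{\beta N}$ and $\E R_j\|\xi_j\|^2\le\sqrt{3\beta}\,N$. The terms $R_j\xi_j-m_j$ are martingale differences. Also $\theta^2\sum_{j\ge0}\rho^j\le2$ and $\theta^2\sum_{j\ge0}\rho^{2j}=1$. Unrolling the recursion yields
\[
\E\|d_K\|\le\rho^K\sqrt{2N}+\sqrt{\beta N}+32\epsilon/\sigma+(3\beta)^{1/4}\sqrt N .
\]
Take $\theta=\sigma\epsilon^4/(CN^{5/2})$ and $K=\lceil C\theta^{-2}\log(2N/\epsilon)\rceil$ for a large absolute constant $C$. The right side is then at most $33\epsilon/\sigma$. Since $\|\x-\xd\|\le\|d_K\|$, the claimed bound fails with probability at most $\eta/2$.

\emph{Step 4: implementation.} The algorithm tests each proposal by comparing $\alpha$ with an empirical estimate of $q_{H(\y)}$. This is the correct label, except on events already counted in Step 2. Let $t=\eta/(64K)$. By Hoeffding's inequality, $O(t^{-2}\log(8K/\eta))$ queries per step make all estimates accurate to within $t$, except with probability $\eta/4$.

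An accurate estimate gives a wrong decision at $z$ only if $|q_l(z)-\alpha|\le t$ for some $l$. For fixed $z$, at most two labels have $q_l(z)\ge1/2-t$, so this event has probability at most $16t$ over $\alpha$. Given $\alpha$ and on the event $z_0\in S$, the law of each proposal of the exact walk is dominated by $\gamma$. All $K$ steps together therefore add at most $16tK=\eta/4$ to the failure probability.
\end{proof}

The order $\epsilon/\sigma$ is optimal even with unlimited computation. For $64\le n\le N$, let $H$ return the cell of the first $n$ coordinates in the partition of Lemma~\ref{lem:carve}. The noise moves these coordinates by at most $\sigma\sqrt{2n}$ in expectation. So some realization of $H$ is $(\sigma,\epsilon)$-tolerant with $\epsilon=12\sigma\sqrt n$, whenever this number is below $1$. With probability at least $1-e^{-n/16}$, every point with label $H(\y)$ is at distance at least $\sqrt n/2=\epsilon/(24\sigma)$ from $\xd$.

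\medskip
\textbf{Unknown product distributions.} The attacks above use the law of the data. In Hamming distance, the two data points are enough. Let $\mu$ be a product distribution on $N$ coordinates, and let $f$ be any measurable map into $\R^M$. Put $\mathrm{Inf}(f)=\sum_i\E\|f(\y)-f(\y^{(i)})\|$, where $\y\sim\mu$ and $\y^{(i)}$ is $\y$ with coordinate $i$ resampled.

\begin{theorem}\label{thm:ham}
Given $\dc>0$ and independent $\xd,\y\sim\mu$, an algorithm that knows nothing about $\mu$ and evaluates $f$ at $N+1$ points returns $\x$ with
\[
\E\|f(\x)-f(\y)\|\le\dc\qquad\text{and}\qquad\E\,\#\{i:\x_i\ne(\xd)_i\}\le\sqrt M\,\mathrm{Inf}(f)/\dc .
\]
\end{theorem}

\begin{proof}
Let $s=\dc/(2\sqrt M)$, and let $\phi_z$ be the density of $\mathcal N(f(z),s^2\mathrm{Id})$. Draw $\cc$ from $\phi_{\y}$ and start at $z=\y$. For $i=1,\dots,N$, form $z'$ by copying coordinate $i$ of $\xd$ into $z$, and move to $z'$ with probability $\min\{1,\phi_{z'}(\cc)/\phi_z(\cc)\}$. Return the final point.

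The copied coordinate is a fresh sample from the $i$th marginal of $\mu$. Each step is therefore a Metropolis step for the posterior, and $(z,\cc)$ always has the law of $(\y,\cc)$. This gives $\E\|f(\x)-f(\y)\|\le2s\sqrt M$. Given $z$ and $z'$, the rejection probability is $\int(\phi_z-\phi_{z'})_+\le\|f(z)-f(z')\|/(2s)$. The pair $(z,z')$ has the law of $(\y,\y^{(i)})$, and only rejected coordinates can differ from $\xd$. Summing over $i$ completes the proof.
\end{proof}

\section{Conclusion}

On Gaussian data, bidirectional synthesis can need exponentially many queries when only the desired output is given. With one example of that output, gradient descent with a moving reference solves it for every Lipschitz network. Its trade-off between the input and output tolerances is optimal up to a logarithm among attacks with polynomially many queries. The same principle gives second preimages for every noise-tolerant hash. The guarantees concern outputs that occur on typical data, and they use Euclidean or Hamming distance in place of the structural similarity index of \cite{boss}. It remains open whether the trade-off of Corollary~\ref{cor:tight} is also optimal for polynomial-size networks whose weights are known to the attacker.

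\end{document}
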